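# DIMENSION-FREE ONLINE WEIGHTED LOW-RANK APPROXIMATION VIA SPARSE ADVICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider online weighted low-rank approximation (WLRA). In each of $T$ rounds, a learner commits to a $k$-dimensional subspace of $\mathbb{R}^d$ and pays the weighted squared distance from it to a new vector. Existing no-regret algorithms for this loss discretize the set of subspaces, so their regret grows as $\sqrt d$ and their runtime is exponential in $d$. We remove both dependencies when the weights in each round lie within a factor $\kappa$ of one another. If the best subspace in hindsight has cost $\mathcal C$, our algorithm has expected regret $O((k\sqrt{\kappa\mathcal C}+\kappa k^2)\log^2T)$. This bound has no dependence on $d$ and no $\varepsilon\mathcal C$ term. If an $\varepsilon\mathcal C$ term is allowed, the runtime is $d\cdot\exp(O(\kappa k^2\varepsilon^{-1}\log^2T))$. We also prove a lower bound which, together with the upper bounds, determines the minimax regret as $\tilde\Theta(\sqrt{\min\{\kappa,d\}\,T})$ for every fixed $k$. Finally, we give a polynomial-time algorithm that plays subspaces of dimension $\lceil2\kappa k\rceil$ and has expected loss $\mathcal C+O(\kappa k\log(dT))$.

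## 1 INTRODUCTION

Low-rank approximation summarizes high-dimensional data by a few directions. When entries differ in reliability or importance, it is natural to weight their errors differently (Srebro & Jaakkola, 2003). The singular value decomposition then no longer gives the optimum, and the problem is NP-hard even at rank one (Gillis & Glineur, 2011).

We study the online problem. At time $t$, the learner selects a subspace $V_t\subseteq\mathbb R^d$ of dimension $k$. It then receives a vector $x_t$ and a symmetric weight matrix $W_t$, and incurs the loss

$$\ell_t(V_t)=\min_{y\in V_t}\|x_t-y\|_t^2,\qquad\text{where }\|x\|_t^2=x^\top W_tx.$$

We assume $\kappa^{-1}I\preceq W_t\preceq I$ and $\|x_t\|_t\le1$. Diagonal $W_t$ give the entrywise WLRA objective, and $\kappa=1$ gives the unweighted problem. The regret is

$$\mathrm{Regret}_T=\sum_{t=1}^T\ell_t(V_t)-\mathcal C,\qquad \mathcal C=\min_{\dim V=k}\sum_{t=1}^T\ell_t(V).$$

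Our starting point is *Online Low-Rank Approximation via Adaptive Spherical Partitioning*, which we cite as [ASP]. Its Theorem 3.1 states regret $O(k\sqrt{dT}\log(kT^3\sqrt d/\varepsilon^2))+\varepsilon\mathcal C$ with runtime exponential in $kd$, and its appendix outlines an extension to weights. Gogate, Lu, Woodruff & Zhou (2026) work with the loss above and obtain regret $O(\sqrt{k(d-k)T\log(\kappa kdT)})$, in time exponential in $k(d-k)$. To our knowledge, this is the best existing bound for the weighted problem.

Both papers run the Multiplicative Weights Update Algorithm (MWUA) over a geometric discretization. Any fine cover of the subspaces has $\exp(\Omega(k(d-k)))$ elements, which is the source of the dependence on $d$. Without weights, a cover is unnecessary because the loss is affine in the orthogonal projector onto $V_t$ (Warmuth & Kuzmin, 2008). The weighted loss does not have this property.

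We instead discretize the *other* factor of the approximation, namely the $k$ coefficients with which the best subspace represents each point. Knowing these coefficients on a few rounds is enough to learn a competitive subspace, and the number of ways to guess them does not depend on $d$.

**Paper organization.** Section 2 summarizes the results. Section 3 gives the algorithm, the main theorem and its supporting lemmas. Appendix A discusses earlier work, and Appendix B fixes conventions. Appendix C states the lower bound, and Appendix D states the polynomial-time result. All proofs are in Appendix E.

## 2 OUR CONTRIBUTIONS

**Dimension-free regret at rank $k$.** Theorem 3.1 removes $d$ from the regret and replaces $\sqrt T$ by $\sqrt{\mathcal C}$. The table compares the guarantees, omitting logarithmic factors from the regret. In our bounds, these factors involve only $T$.

| Algorithm | Regret | Runtime as a function of $d$ |
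|---|---|---|
| [ASP], Theorem 3.1 | $k\sqrt{dT}+\varepsilon\mathcal C$ | exponential |
| Gogate et al. (2026), Theorem 4.1 | $\sqrt{k(d-k)T}$ | exponential |
| Theorem 3.1, worst case | $k\sqrt{\kappa T}$ | linear (diagonal weights) |
| Theorem 3.1, small loss | $k\sqrt{\kappa\mathcal C}+\kappa k^2$ | linear (diagonal weights) |

Our worst-case bound improves on that of Gogate et al. once $d\gg\kappa k\log^3T$. It remains sublinear when $d\ge T$, where the earlier bounds are vacuous.

**A lower bound in the weight ratio.** Theorem C.1 shows that regret $\Omega(\sqrt{\min\{\kappa k,d\}\,T})$ is unavoidable, and gives the corresponding small-loss bound. So every dimension-free guarantee must pay the factor $\sqrt\kappa$. For fixed $k$, this settles the minimax regret up to logarithms.

**Logarithmic regret in polynomial time with larger rank.** Theorem D.1 gives expected loss $\mathcal C+O(\kappa k\log(dT))$ using subspaces of dimension $\lceil2\kappa k\rceil$ and one eigendecomposition per round. The polynomial-time algorithm of Gogate et al. controls a surrogate loss against a restricted fractional comparator. Ours controls the true loss against $\mathcal C$, at the price of the larger rank.

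**What remains open.** At rank exactly $k$, our upper and lower bounds differ by $\sqrt k$ and logarithms. For $\kappa=1$, the optimal rate $\Theta(\sqrt{kT})$ was already known (Nie et al., 2016), so our advance concerns nonuniform weights. For fixed $k,\kappa$ and $\varepsilon>0$, the runtime in Theorem 3.1 is quasi-polynomial in $T$, and we do not know how to make it polynomial.

## 3 ALGORITHM

The algorithm has two components. The first is a family of experts, each of which runs a regression update on a sparse sequence of guessed coefficients (Algorithm 2). The second is a tree of multiplicative weights learners that combines experts of different sparsities (Algorithm 1).

Intuitively, an expert with $n$ correct guesses has excess loss about $\kappa kT/n$, and there are about $\exp(nk\log T)$ such experts. Running MWUA with a single value of $n$ would give regret of order $T^{2/3}$. However, good experts at consecutive sparsities have similar losses. The tree exploits this by using larger learning rates at deeper levels, which brings the regret down to order $\sqrt T$.

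Set

$$R=7\kappa k\ln T,\qquad K=12Rk\ln T=84\kappa k^2\ln^2T,\qquad J_\varepsilon=\lceil\log_4(70/\varepsilon)\rceil,$$

with $J_0=\infty$. We assume $\kappa k\le T$, since otherwise any fixed subspace has regret at most $T\le K$. The *codebook* is

$$\mathcal U=\{u\in(kT)^{-1/2}\mathbb Z^k:\|u\|_2^2\le\kappa\}.$$

An *expert* is a sequence $e=(e_1,\dots,e_T)\in\mathcal U^T$. It keeps matrices $A\in\mathbb R^{k\times k}$ and $B\in\mathbb R^{d\times k}$ and proposes the column span of $B$. We write $\ell_t(e)$ for the loss of its proposal in round $t$. Let $\mathcal E_j$ be the set of experts with at most $4^{j+1}R$ nonzero entries, so that $\mathcal E_0\subseteq\mathcal E_1\subseteq\cdots$.

For $0\le j\le J+1$, the nodes at depth $j$ of the tree $\mathcal T_J$ are the tuples $(e^{(0)},\dots,e^{(j-1)})\in\mathcal E_0\times\dots\times\mathcal E_{j-1}$. A child extends its parent by one expert. The *label* of a non-root node is its last expert.

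---

**Algorithm 1** Chained Advice Regret Minimization

**Input:** $k,\kappa,T$ and $\varepsilon\in[0,1]$

For epochs $s=0,1,2,\dots$, until round $T$ has been played:

1. Set $L_s=16^sK$, $J=\min\{s,J_\varepsilon\}$ and $\eta_j=4^{j-s-3}$.
2. Reset every expert in $\mathcal E_J$ to $(A,B)=(I,0)$. Give every node of $\mathcal T_J$ weight $1$.
3. In each round $t$ of the epoch:
   - Walk from the root to a leaf, choosing each child with probability proportional to its weight. Play the proposal of the leaf's label.
   - Receive $(x_t,W_t)$. Let $b_t(\nu)$ be the loss of the label of node $\nu$, with $b_t(\mathrm{root})=0$.
   - Set $m_t(\nu)=b_t(\nu)$ at leaves. At other nodes, let $m_t(\nu)$ be the weighted average of $m_t$ over the children. Write $m_t=m_t(\mathrm{root})$.
   - For each node $\nu$ at depth $j\le J$ and each child $\nu'$, multiply the weight of $\nu'$ by $1-\zeta-\zeta^2$, where $\zeta=\eta_j(m_t(\nu')-b_t(\nu))$.
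   - Update every expert by Algorithm 2.
   - End the epoch if the sum of $m_t$ over the epoch has reached $L_s$.

---

**Algorithm 2** Expert Update Step

**Input:** state $(A,B)$, advice $u=e_t$, observation $(x_t,W_t)$

1. Set $g=\|x_t-Bu\|_t^2$. If $g<1/T$, return $(A,B)$.
2. Set $A'=A+uu^\top/(2\kappa g)$.
3. Set $B'=B+g^{-1}W_t(x_t-Bu)u^\top(A')^{-1}$, and return $(A',B')$.

---

Zero advice leaves the state unchanged. Our main result is the following, and it is proved in Appendix E.

**Theorem 3.1.** *For every $\varepsilon\in[0,1]$ and every input sequence, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Regret}_T]\le\varepsilon\mathcal C+O\Big(k\sqrt{\kappa\mathcal C}\,\log T\cdot\log\big(2+\min\{1/\varepsilon,\mathcal C\}\big)+\kappa k^2\log^2T\Big).$$

*In particular, $\varepsilon=0$ gives expected regret $O(k\sqrt{\kappa T}\log^2T)$. For diagonal weights, the total runtime is*

$$d\cdot\exp\Big(O\big(\min\{K/\varepsilon,\;K+\sqrt{K\mathcal C}\}\big)\Big).$$

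*For general weights, the leading factor $d$ becomes $d^2$.*

### 3.1 EXPERTS WITH SPARSE ADVICE

For the analysis, fix the input sequence and an optimal subspace $V^*$ with orthonormal basis $B^*\in\mathbb R^{d\times k}$. Let

$$c_t=\min_{u\in\mathcal U}\|x_t-B^*u\|_t^2,$$

and let $u_t$ attain this minimum. The codebook is accurate, and it yields few experts.

**Lemma 3.2.** *We have $c_t\le\min\{1,\ell_t(V^*)+1/T\}$ and $\ln|\mathcal E_j|\le4^jK$.*

We measure the progress of an expert using

$$\Phi(A,B)=\operatorname{tr}\big((B-B^*)A(B-B^*)^\top\big)-2\kappa\ln\det A,\qquad\psi(a)=a+\frac{a^2}8.$$

The function $\psi$ is increasing on $[-1,1]$.

**Lemma 3.3.** *Suppose Algorithm 2 receives $u=u_t$ and $g\ge1/T$. With $h=\min\{g,1\}$,*

$$h\cdot\big(\Phi(A,B)-\Phi(A',B')\big)\ge\psi(h-c_t).$$

This suggests supplying the correct advice with probability proportional to $h$, which gives the next lemma.

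**Lemma 3.4.** *Let $\mathcal I$ be an interval of rounds at whose start the experts are reset. Suppose $\sum_{t\in\mathcal I}c_t\le L$ and $R\le\rho\le L$. Then some expert $e$ with at most $4RL/\rho$ nonzero entries satisfies*

$$\sum_{t\in\mathcal I}\psi(\ell_t(e)-c_t)\le2\rho.$$

Because of the quadratic term in $\psi$, this expert either beats the comparator or has a loss sequence close to $(c_t)$ in Euclidean norm.

### 3.2 CHAINED MWUA OVER THE EXPERT TREE

The tree competes with each leaf, at a cost that depends on how much the losses of the labels change along the path to it.

**Lemma 3.5.** *Let $\mathcal I$ be an epoch and $(e^{(0)},\dots,e^{(J)})$ a leaf. With the convention $\ell_t(e^{(-1)})=0$,*

$$\sum_{t\in\mathcal I}\big(m_t-\ell_t(e^{(J)})\big)\le\frac{(J+1)K}{\eta_0}+\sum_{j=0}^J4\eta_j\sum_{t\in\mathcal I}\big(\ell_t(e^{(j)})-\ell_t(e^{(j-1)})\big)^2.$$

### 3.3 REGRET BOUND

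We apply Lemma 3.5 to a path of experts from Lemma 3.4. The path stops changing as soon as one of them beats the comparator.

**Lemma 3.6.** *If $\mathcal I$ is epoch $s$ and $J=\min\{s,J_\varepsilon\}$, then*

$$\sum_{t\in\mathcal I}(m_t-c_t)\le76(J+1)\sqrt{KL_s}+\frac{\varepsilon L_s}{35}.$$

Theorem 3.1 follows by summing over the epochs.

## A RELATED WORK

**Low-rank approximation.** The closest works are [ASP] and Gogate et al. (2026), which both use the tree-structured MWUA of Cohen-Addad et al. (2021). Gogate et al. also give a $(1+\varepsilon)$ guarantee whose runtime is linear in $T$ and exponential in $k(d-k)$. Its additive term still grows as $\sqrt{k(d-k)T}$.

The unweighted problem is online PCA. Warmuth & Kuzmin (2008) prove small-loss bounds for it, Nie et al. (2016) determine its minimax regret, and [LM] comes within logarithms of that rate using $O(dk)$ memory. These results use the linearity of the unweighted loss in the projector.

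Offline, guessing a sketch of one factor and solving for the other appears in Razenshteyn et al. (2016) and Ban et al. (2019). Woodruff & Yasuda (2024) study relaxed-rank solutions to WLRA. Enlarging the rank in proportion to a condition number is familiar from offline rank-constrained optimization (Liu & Barber, 2020; Axiotis & Sviridenko, 2021), and Theorem D.1 is an online counterpart. Its use of modified data in an unweighted problem is in the spirit of the EM method of Srebro & Jaakkola (2003).

**Online learning with experts.** Several of our tools adapt known ideas. Indexing experts by a short list of corrections to a base learner is due to Ben-David et al. (2009). The log-determinant potential comes from online regression and the Online Newton Step (Vovk, 2001; Hazan et al., 2007). Chaining algorithms were developed by Gaillard & Gerchinovitz (2015) and, on trees of experts, by Cesa-Bianchi et al. (2017). Our weight update is a variant of Prod (Cesa-Bianchi et al., 2007), and the use of a quadratic offset follows Rakhlin & Sridharan (2014). The main new step is Lemma 3.4, which supplies a dimension-free, one-sided substitute for a cover of the WLRA losses that is strong enough for chaining.

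## B PRELIMINARIES

**Conventions.** The learner knows $T\ge3$, $\kappa\ge1$ and $1\le k<d$. All implicit constants are absolute. Every subspace contains $0$, so losses lie in $[0,1]$. A proposal of dimension less than $k$ is extended to dimension $k$ before it is played, which cannot increase its loss. Runtimes count operations in exact real arithmetic.

The setting of Gogate et al. has $\|x_t\|_2\le1$ and $\mu I\preceq W_t\preceq WI$. Dividing the weights by $W$ gives our setting with $\kappa=W/\mu$.

**Adversaries.** In Algorithm 1, $m_t$ is a deterministic function of the observations, and it bounds the expected loss over the draw made in round $t$. We bound $\sum_tm_t$ for every sequence. Hence Theorem 3.1 also holds when $(x_t,W_t)$ depends on $V_1,\dots,V_{t-1}$, with an expectation on the right-hand side. The same applies to Theorem D.1.

**Matrix functions.** For $f\in C^1(\mathbb R)$, let $f[a,b]=(f(a)-f(b))/(a-b)$ and $f[a,a]=f'(a)$. Let $\Theta$ be symmetric with eigenvalues $\theta_i$, and let $v_i$ be the coordinates of $v$ in a corresponding orthonormal eigenbasis. The Daleckii–Krein formula (Bhatia, 1997, Theorem V.3.3) gives, at $\tau=0$,

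$$\frac{d}{d\tau}\,v^\top f(\Theta+\tau vv^\top)v=\sum_{i,j}f[\theta_i,\theta_j]v_i^2v_j^2,\qquad\frac{d}{d\tau}\operatorname{tr}f(\Theta+\tau vv^\top)=v^\top f'(\Theta)v.\tag{1}$$

## C LOWER BOUND

Weights allow one subspace to serve about $\kappa$ separate blocks of coordinates at once, and the learner incurs regret in each block.

**Theorem C.1.** *Let $d\ge2k$ and $r=\min\{\lfloor\kappa\rfloor,\lfloor d/(2k)\rfloor\}$, and let $n$ be an integer with $kr\le n\le T$. For every randomized algorithm that plays $k$-dimensional subspaces, there is a fixed sequence with diagonal weights in $\{1/\kappa,1\}$, $\|x_t\|_2\le1$ and $\mathcal C\le n$ on which*

$$\mathbb E[\mathrm{Regret}_T]\ge\tfrac18\sqrt{krn}.$$

Let $N=\min\{\kappa k,d\}$, so that $N/4\le kr\le N$. For the upper bound, use Theorem 3.1 when $\kappa k\le d$, and otherwise use the bound of Gogate et al. quoted in Section 1.

**Corollary C.2.** *For $d\ge2k$, $T\ge N$ and $\|x_t\|_2\le1$, the minimax expected regret is $\Omega(\sqrt{NT})$ and $\tilde O(\sqrt{kNT})$. For fixed $k$, it is $\tilde\Theta(\sqrt{\min\{\kappa,d\}\,T})$. Here the tilde hides powers of $\log(\kappa kT)$.*

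## D EXTENSION TO POLYNOMIAL TIME WITH LARGER RANK

The reductions in [ASP] and Gogate et al. (2026) give evidence against polynomial-time no-regret algorithms at rank $k$. This obstacle disappears when the rank is multiplied by $\kappa$.

**Theorem D.1.** *There are algorithms with the following guarantees, where $\mathcal C$ is still the optimal cost at rank $k$.*

*(a) With $\dim V_t\le\lceil\kappa k\rceil$, the expected total loss is at most $\mathcal C+\kappa\sqrt{kT}$.*

*(b) With $\dim V_t\le\lceil2\kappa k\rceil$, the expected total loss is at most $\mathcal C+20\kappa k\ln(d/k)+10\kappa k\ln(1+T)$.*

*Each round requires one $d\times d$ eigendecomposition, the solution of one monotone scalar equation, and $O(d^3)$ further operations.*

At $\kappa=1$, part (a) recovers the known optimal rate for online PCA.

Both algorithms keep a matrix $Q_t$ in $\mathcal F=\{Q:0\preceq Q\preceq I,\ \operatorname{tr}Q\le k\}$ and round it with a parameter $\alpha\ge1$. Given orthonormal eigenvectors $w_i$ of $Q$ with eigenvalues $q_i$, set $\pi_i=\min\{1,\alpha\kappa q_i\}$. Lay half-open intervals of lengths $\pi_i$ end to end, and select those that meet $U+\mathbb Z$, where $U$ is uniform on $[0,1)$ (Madow, 1949). This selects $i$ with probability $\pi_i$ and selects at most $\lceil\alpha\kappa k\rceil$ indices. Let $V$ be the span of the selected $w_i$.

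The next lemma bounds the weighted regret of $V$ by an unweighted regret on a modified vector.

**Lemma D.2.** *For $Q\in\mathcal F$, the system*

$$\big(\sqrt\kappa\,Q+\kappa^{-1/2}W_t^{-1}(I-Q)\big)v=x_t\tag{2}$$

*has a unique solution $v$, and $\|v\|_2^2\le\kappa$. If $P$ is the orthogonal projector onto $V^*$, then*

$$\mathbb E\,\ell_t(V)-\ell_t(V^*)\le v^\top(P-Q)v-(1-1/\alpha)\,v^\top Q(I-Q)v.$$

## E MISSING PROOFS

### E.1 EXPERTS WITH SPARSE ADVICE

*Proof of Lemma 3.2.* Since $0\in\mathcal U$, we have $c_t\le1$. Let $B^*u$ be the projection of $x_t$ onto $V^*$ in the norm $\|\cdot\|_t$. Then $\|u\|_2^2\le\kappa\|B^*u\|_t^2\le\kappa$. Rounding each coordinate of $u$ toward zero gives $\tilde u\in\mathcal U$ with $\|u-\tilde u\|_2^2\le1/T$. By the Pythagorean theorem,

$$c_t\le\ell_t(V^*)+\|B^*(u-\tilde u)\|_t^2\le\ell_t(V^*)+1/T.$$

Since $\kappa k\le T$, we have $|\mathcal U|\le(2\sqrt{\kappa kT}+1)^k\le T^{2k}$. An expert with at most $n$ nonzero entries is described by $n$ pairs of a position and a possibly zero value. There are thus at most $(T|\mathcal U|)^n\le T^{3kn}$ such experts. Hence $\ln|\mathcal E_j|\le4^{j+1}R\cdot3k\ln T=4^jK$. $\square$

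*Proof of Lemma 3.3.* Put $\Delta=B-B^*$, $z=W_t(x_t-Bu)$ and $\delta=\|\Delta u\|_t^2$. The updated difference is $\Delta'=\Delta+g^{-1}zu^\top(A')^{-1}$, so

$$\operatorname{tr}(\Delta'A'\Delta'^\top)-\operatorname{tr}(\Delta A\Delta^\top)=\frac{\|\Delta u\|_2^2}{2\kappa g}+\frac{2z^\top\Delta u}{g}+\frac{\|z\|_2^2}{g^2}\,u^\top(A')^{-1}u.$$

The first term is at most $\delta/(2g)$, because $W_t\succeq I/\kappa$. The second equals $(c_t-g-\delta)/g$, by expanding $c_t=\|(x_t-Bu)+\Delta u\|_t^2$. For the third, $W_t^2\preceq W_t$ gives $\|z\|_2^2\le g$, and the matrix determinant lemma gives

$$\frac{u^\top(A')^{-1}u}{g}=2\kappa\Big(1-\frac{\det A}{\det A'}\Big)\le2\kappa\ln\frac{\det A'}{\det A}.$$

The triangle inequality gives $\delta\ge(\sqrt g-\sqrt{c_t})^2$. Therefore

$$\Phi(A,B)-\Phi(A',B')\ge\frac{g-c_t+\delta/2}{g}\ge\chi(c_t/g),$$

where $\chi(a)=1-a+\frac12(1-\sqrt a)^2=\frac32-\frac a2-\sqrt a$. Since $\chi$ is decreasing and $h\le g$,

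$$h\,\chi(c_t/g)\ge h\,\chi(c_t/h)=h-c_t+\tfrac12(\sqrt h-\sqrt{c_t})^2\ge\psi(h-c_t).$$

The last step uses $\sqrt h+\sqrt{c_t}\le2$. $\square$

*Proof of Lemma 3.4.* Let $p=R/\rho\le1$ and $n=pL$. All sums are over $\mathcal I$. We construct a random expert that is zero outside $\mathcal I$. Given its state $(A_t,B_t)$ at the start of round $t$, define

$$g_t=\|x_t-B_tu_t\|_t^2,\qquad h_t=\min\{g_t,1\},\qquad q_t=p\,h_t\,\mathbf 1[g_t\ge1/T].$$

Draw $\xi_t\in\{0,1\}$ with conditional mean $q_t$, and set $e_t=\xi_tu_t$. Let $X=\sum\psi(h_t-c_t)$. Since $\ell_t(e)\le h_t$ and $\psi$ is increasing, it suffices to find an outcome with $X\le2\rho$ and $\sum\xi_t\le4n$.

*Bounding $\mathbb EX$.* The potential $\Phi_t=\Phi(A_t,B_t)$ starts at $k$. Each update adds to $A$ a matrix of norm at most $T/2$. So $A_t\preceq T^2I$ and $\Phi_t\ge-4\kappa k\ln T$ throughout. The total decrease of the potential is therefore at most $k+4\kappa k\ln T\le R-2$.

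In every round,

$$\mathbb E[\Phi_t-\Phi_{t+1}\mid\text{past}]\ge p\big(\psi(h_t-c_t)-2/T\big).$$

If $g_t\ge1/T$, this follows from Lemma 3.3. Otherwise the left side is zero and $\psi(h_t-c_t)\le\psi(1/T)\le2/T$. Summing gives $p\,\mathbb EX\le R-2+2p\le R$, so $\mathbb EX\le\rho$.

*Selecting a sparse outcome.* Since $\psi(a)\ge a$, every outcome satisfies $0\le\sum h_t\le X+L$. The martingale sum $Z=\sum(\xi_t-q_t)$ therefore has

$$\mathbb EZ^2\le\mathbb E\sum q_t\le p(\rho+L)\le2n.$$

So some outcome satisfies $X+\rho Z^2/(2n)\le2\rho$, and in particular $X\le2\rho$. Because $X\ge-L$, this outcome also has $Z^2\le6nL/\rho=6n^2/R\le n^2$. Finally,

$$\sum\xi_t\le Z+p\sum h_t\le n+p(2\rho+L)\le4n.\qquad\square$$

### E.2 CHAINED MWUA OVER THE EXPERT TREE

*Proof of Lemma 3.5.* All sums over $t$ are over $\mathcal I$. In every weight update, $|\zeta|\le\eta_J\le1/64$. Applying $\ln(1-y)\ge-y-\frac{y^2}{2(1-|y|)}$ with $y=\zeta+\zeta^2$ gives

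$$\ln(1-\zeta-\zeta^2)\ge-\zeta-2\zeta^2.\tag{3}$$

Let $\nu_j$ be the node at depth $j$ on the path to the given leaf. Write $m_t^j=m_t(\nu_j)$ and $b_t^j=b_t(\nu_j)=\ell_t(e^{(j-1)})$.

Fix $j\le J$. The children of $\nu_j$ start with total weight $|\mathcal E_j|$. In round $t$, the weighted mean of $\zeta$ over them is $\bar\zeta=\eta_j(m_t^j-b_t^j)$. By Jensen's inequality, their total weight is multiplied by at most $1-\bar\zeta-\bar\zeta^2\le\exp(-\bar\zeta-\bar\zeta^2)$. The final total is at least the weight of $\nu_{j+1}$, which we bound from below by (3). Take logarithms, divide by $\eta_j$, and use $\ln|\mathcal E_j|/\eta_j\le K/\eta_0$. This yields

$$Y_j:=\sum_t\big[m_t^j+\eta_j(m_t^j-b_t^j)^2\big]\le\sum_t\big[m_t^{j+1}+2\eta_j(m_t^{j+1}-b_t^j)^2\big]+\frac K{\eta_0}.$$

Since $\eta_{j+1}=4\eta_j$,

$$2\eta_j(m_t^{j+1}-b_t^j)^2\le\eta_{j+1}(m_t^{j+1}-b_t^{j+1})^2+4\eta_j(b_t^{j+1}-b_t^j)^2.$$

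Defining $Y_{J+1}$ by the same formula, we obtain

$$Y_j\le Y_{j+1}+\frac K{\eta_0}+4\eta_j\sum_t(b_t^{j+1}-b_t^j)^2.$$

Now sum over $j=0,\dots,J$. At the root, $Y_0\ge\sum_tm_t$. At the leaf, $m_t^{J+1}=b_t^{J+1}$, so $Y_{J+1}=\sum_t\ell_t(e^{(J)})$. $\square$

### E.3 REGRET BOUND

*Proof of Lemma 3.6.* Write $L=L_s$, and take sums over $t\in\mathcal I$. The stopping rule gives $\sum m_t\le L+1$, so the claim is immediate if $\sum c_t>L$. Assume $\sum c_t\le L$.

For $0\le j\le J$, let $\rho_j=4^{-j}L$, which lies in $[R,L]$. Lemma 3.4 gives an expert $f^{(j)}\in\mathcal E_j$ such that

$$a_j+S_j/8\le2\rho_j,\qquad\text{where }a_j=\sum_t(\ell_t(f^{(j)})-c_t),\quad S_j=\sum_t(\ell_t(f^{(j)})-c_t)^2.$$

Also put $S_{-1}=\sum c_t^2\le L$. Let $i$ be the first index with $a_i\le0$, or $i=J$ if there is none. Then $S_j\le16\rho_j$ for $0\le j<i$, and $S_i\le16\rho_i-8a_i$.

Apply Lemma 3.5 to $e^{(j)}=f^{(\min\{j,i\})}$, which defines a leaf because the sets $\mathcal E_j$ are nested. The squared differences vanish for $j>i$. Since $\eta_j\rho_j=\eta_0L$, the remaining ones contribute at most

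$$\sum_{j=0}^i8\eta_j(S_j+S_{j-1})=8\eta_0S_{-1}+40\sum_{j=0}^{i-1}\eta_jS_j+8\eta_iS_i\le(136+640i)\eta_0L-64\eta_ia_i.$$

Hence

$$\sum_t(m_t-c_t)\le(1-64\eta_i)a_i+(J+1)\Big(640\eta_0L+\frac K{\eta_0}\Big).$$

We have $\eta_0=\sqrt{K/L}/64$, so the last parenthesis equals $74\sqrt{KL}$.

Since $1-64\eta_i\in[0,1]$, the first term is nonpositive unless $a_i>0$. In that case $i=J$, and the term is at most

$$2\rho_J\le2\cdot4^{-s}L+2\cdot4^{-J_\varepsilon}L\le2\sqrt{KL}+\varepsilon L/35.\qquad\square$$

*Proof of Theorem 3.1.* Let $s^*$ be the epoch containing round $T$. By Lemma 3.2, $\sum_{t\le T}c_t\le\mathcal C+1$. Summing Lemma 3.6 over the epochs gives two geometric series, and so

$$\mathbb E[\mathrm{Regret}_T]\le1+102\big(\min\{s^*,J_\varepsilon\}+1\big)\sqrt{KL_{s^*}}+\frac{16}{15}\cdot\frac{\varepsilon L_{s^*}}{35}.\tag{4}$$

If $s^*\le6$, this is $O(K)$. Otherwise epoch $s=s^*-1\ge6$ was completed, and Lemma 3.6 gives

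$$L_s\le\mathcal C+1+\Big(\frac{76(s+1)}{4^s}+\frac1{35}\Big)L_s\le\mathcal C+1+\frac{L_s}2.$$

Thus $16^{s^*}K=L_{s^*}\le32(\mathcal C+1)$. In particular, $\mathcal C\ge1$ and $s^*=O(\log(2+\mathcal C))$. The last term of (4) is then at most $\varepsilon(\mathcal C+1)$, and the middle term is $O(\sqrt{K\mathcal C}\log(2+\min\{1/\varepsilon,\mathcal C\}))$. This proves the first bound. The worst-case bound follows because $\mathcal C\le T$, the regret is at most $T$, and $\min\{K,T\}\le\sqrt{KT}$.

For the runtime, $\mathcal T_J$ has $\prod_{j\le J}|\mathcal E_j|\le\exp(\frac43\cdot4^JK)$ leaves, and at most twice as many nodes. Evaluating and updating an expert costs $O(dk^2)$ for diagonal weights and $O(d^2k)$ in general. The factor $Tk^2$ is $\exp(O(K))$. Finally, $4^J\le280/\varepsilon$ and $4^J\le4^{s^*}=O(1+\sqrt{\mathcal C/K})$. $\square$

### E.4 LOWER BOUND

*Proof of Theorem C.1.* Divide the first $2kr$ coordinates into $r$ blocks, each consisting of $k$ pairs. In each of the first $n$ rounds, choose one of these coordinates independently and uniformly, and let $x_t$ be its standard basis vector. Give weight $1$ to the coordinates in its block and $1/\kappa$ to all others. In later rounds, let $x_t=0$ and $W_t=I$. Then $\mathcal C\le n$. For $t\le n$, call $1-\ell_t(V)$ the *gain* of $V$.

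Let $B$ be an orthonormal basis of $V$, with rows $\beta_j^\top$. Put $G_i=\sum_{j\in\text{block }i}\beta_j\beta_j^\top$. By the least squares formula, the gain on coordinate $j$ of block $i$ is

$$\beta_j^\top\big(\kappa^{-1}I+(1-\kappa^{-1})G_i\big)^{-1}\beta_j.$$

The gains in block $i$ sum to $\operatorname{tr}f(G_i)$, where $f(a)=a/(\kappa^{-1}+(1-\kappa^{-1})a)$ is increasing and concave. The $kr$ eigenvalues of $G_1,\dots,G_r$ sum to at most $k$. By Jensen's inequality, $\sum_i\operatorname{tr}f(G_i)\le kr\theta$, where

$$\theta=f(1/r)=\frac{\kappa}{\kappa+r-1}\ge\frac12.$$

Since $V_t$ is independent of the current coordinate, the learner's expected total gain is at most $\theta n/2$.

In hindsight, select the more frequent coordinate of each pair, breaking ties arbitrarily. Let column $a$ of $B$ equal $r^{-1/2}$ on the selected coordinate of pair $a$ in every block, and zero elsewhere. These columns are orthonormal and $G_i=I/r$, so every selected coordinate has gain $\theta$. The total gain is $\theta(n/2+\frac12\sum|Z|)$, where the sum is over pairs and $Z$ is the difference of the two counts in a pair.

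With $\lambda=n/(kr)\ge1$, we have $\mathbb EZ^2=\lambda$ and $\mathbb EZ^4\le\lambda+3\lambda^2\le4\lambda^2$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt\lambda/2$. The expected regret is therefore at least $\theta kr\sqrt\lambda/4\ge\sqrt{krn}/8$, and some fixed sequence attains at least this average. $\square$

### E.5 POLYNOMIAL TIME WITH LARGER RANK

*Proof of Lemma D.2.* For any $v$, put $y=\sqrt\kappa\,Qv$ and $z=(I-Q)v/\sqrt\kappa$. Then $v=y/\sqrt\kappa+\sqrt\kappa z$ and $y^\top z=v^\top Q(I-Q)v\ge0$. The left side of (2) is $y+W_t^{-1}z$, and

$$\|y+W_t^{-1}z\|_t^2\ge\frac{\|y\|_2^2}\kappa+2y^\top z+\|z\|_2^2\ge\frac1\kappa\Big(\frac{\|y\|_2^2}\kappa+2y^\top z+\kappa\|z\|_2^2\Big)=\frac{\|v\|_2^2}\kappa.$$

So the matrix in (2) is invertible, and the solution satisfies $\|v\|_2^2\le\kappa$. For this solution, $z=W_t(x_t-y)$.

*The comparator.* For any $y^*\in V^*$,

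$$\begin{aligned}\|x_t-y^*\|_t^2-\|x_t-y\|_t^2&\ge2z^\top(y-y^*)+\|y-y^*\|_2^2/\kappa\\&=\|v-y^*/\sqrt\kappa\|_2^2-\kappa\|z\|_2^2\\&\ge v^\top(I-P)v-v^\top(I-Q)^2v.\end{aligned}$$

Hence $\ell_t(V^*)\ge\|x_t-y\|_t^2-v^\top(P-Q)v+v^\top Q(I-Q)v$.

*The learner.* The vector $\hat y=\sum_{i\text{ selected}}\pi_i^{-1}(w_i^\top y)w_i$ lies in $V$. Its mean is $y$, since $w_i^\top y=0$ whenever $\pi_i=0$. For $q_i>0$, we have $\pi_i^{-1}-1\le(1-q_i)/(\alpha\kappa q_i)$. By orthonormality of the $w_i$,

$$\mathbb E\|\hat y-y\|_2^2=\sum_{i:q_i>0}(\pi_i^{-1}-1)\,\kappa q_i^2(w_i^\top v)^2\le\frac1\alpha v^\top Q(I-Q)v.$$

Since $W_t\preceq I$, it follows that

$$\mathbb E\,\ell_t(V)\le\mathbb E\|x_t-\hat y\|_t^2\le\|x_t-y\|_t^2+\frac1\alpha v^\top Q(I-Q)v.$$

Subtracting the bound for the comparator proves the lemma. $\square$

*Proof of Theorem D.1.* In round $t$, the algorithm plays the rounding of $Q_t$. After the observation, it computes the solution $v_t$ of (2) with $Q=Q_t$. The matrices $Q_t$ defined below depend only on past observations.

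**Part (a).** Take $\alpha=1$, $Q_1=0$ and $\eta=\kappa^{-1}\sqrt{k/T}$. Let $Q_{t+1}$ be the Frobenius projection of $Q_t+\eta v_tv_t^\top$ onto $\mathcal F$, which is computed by shifting and clipping eigenvalues. Since $P\in\mathcal F$,

$$\|Q_{t+1}-P\|_F^2\le\|Q_t-P\|_F^2-2\eta\,v_t^\top(P-Q_t)v_t+\eta^2\kappa^2.$$

Summing gives $\sum_tv_t^\top(P-Q_t)v_t\le k/(2\eta)+\eta\kappa^2T/2=\kappa\sqrt{kT}$. Lemma D.2 completes this part.

**Part (b).** If $d<2k$, play $\mathbb R^d$. Otherwise take $\alpha=2$ and $\eta=1/(20\kappa)$, and define

$$\phi(\theta)=\begin{cases}\frac12e^\theta,&\theta\le0,\\ \frac12+\theta-\frac12\ln(1+\theta),&\theta\ge0,\end{cases}\qquad\sigma=\phi',\qquad\omega=\sigma(1-\sigma).$$

The function $\sigma$ is $C^1$, increases strictly from $0$ to $1$, and has $\sigma(0)=1/2$. Let $\Sigma_t=\eta\sum_{t'<t}v_{t'}v_{t'}^\top$, and set $Q_t=\sigma(\Sigma_t-\mu_tI)$, where $\mu_t$ is the unique number for which $\operatorname{tr}Q_t=k$. Since $\operatorname{tr}\sigma(\Sigma_t)\ge d/2\ge k$, we have $\mu_t\ge0$. By convexity, $\mu_t$ attains

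$$F_t=\min_\mu\{k\mu+\operatorname{tr}\phi(\Sigma_t-\mu I)\}.$$

*Divided differences.* We claim that

$$\omega[a,b]\le\sigma[a,b]\le4(\omega(a)+\omega(b)).\tag{5}$$

The first inequality holds because $\omega[a,b]=\sigma[a,b](1-\sigma(a)-\sigma(b))$ and $\sigma[a,b]\ge0$. For the second, let $a\le b$. We have $\omega(b)\ge e^b/4$ for $b\le0$ and $\omega(b)\ge1/(4(1+b))$ for $b\ge0$. There are three cases.

- If $b\le0$, then $\sigma[a,b]\le e^b/2\le2\omega(b)$.
- If $a\ge0$, then $\sigma[a,b]=1/(2(1+a)(1+b))\le2\omega(b)$.
- If $a<0<b$, then $\sigma[a,b]\le\dfrac{b/(1+b)+\min\{1,|a|\}}{2(b+|a|)}\le\dfrac1{1+b}\le4\omega(b)$.

*One round.* Let $\Theta(\tau)=\Sigma_t-\mu_tI+\tau v_tv_t^\top$, and put

$$G(\tau)=v_t^\top\sigma(\Theta(\tau))v_t,\qquad H(\tau)=v_t^\top\omega(\Theta(\tau))v_t.$$

By (1), (5) and $\|v_t\|_2^2\le\kappa$, we have $H'\le G'\le8\kappa H$. Thus $H(\tau)\le e^{8\kappa\tau}H(0)$. For $0\le\tau\le\eta$, since $e^{2/5}<3/2$,

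$$G(\tau)\le G(0)+(e^{8\kappa\tau}-1)H(0)\le G(0)+\tfrac12H(0).$$

Using $\mu_t$ as a candidate in the minimum that defines $F_{t+1}$, and applying (1) again,

$$F_{t+1}-F_t\le\int_0^\eta G(\tau)\,d\tau\le\eta\Big(v_t^\top Q_tv_t+\tfrac12v_t^\top Q_t(I-Q_t)v_t\Big).\tag{6}$$

*Endpoints.* Choosing $\mu=\ln(d/k)$ gives $F_1\le k\ln(d/k)+k/2$. The eigenvalues of $\Sigma_{T+1}-\mu_{T+1}I$ are at most $\eta\kappa T\le T$. For $\theta\le T$, we have $\phi(\theta)\ge\frac12+\theta-\frac12\ln(1+T)$. Apply this to the $k$ largest eigenvalues, and use $\phi\ge0$ for the others. The $k$ largest eigenvalues of $\Sigma_{T+1}$ sum to at least $\operatorname{tr}(P\Sigma_{T+1})$, so

$$F_{T+1}\ge\eta\sum_tv_t^\top Pv_t+\frac k2-\frac k2\ln(1+T).$$

Summing (6) now gives

$$\sum_t\Big(v_t^\top(P-Q_t)v_t-\tfrac12v_t^\top Q_t(I-Q_t)v_t\Big)\le20\kappa k\ln\frac dk+10\kappa k\ln(1+T).$$

By Lemma D.2 with $\alpha=2$, the left side is at least $\mathbb E\sum_t\ell_t(V_t)-\mathcal C$. $\square$
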